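# On the Escape of Noisy Gradient Descent from Arbitrary Saddle Points in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise is widely credited with carrying gradient descent past the saddle points of neural networks. Quantitative proofs of this have needed either nondegenerate saddles or dynamics with an explicit Gibbs measure. We remove both requirements. Take any coercive, locally Lipschitz, subanalytic loss, such as that of a deep ReLU network with weight decay. Take any sub-Gaussian gradient noise that can move the iterate in every direction; it may be anisotropic and may depend on the whole past. We prove that stochastic gradient descent with step size $\eta$ reaches a set of true local minimizers in a number of steps polynomial in $1/\eta$. With step sizes of order $k^{-\alpha}$ and $\alpha$ small, runs that remain in a given ball converge to such a set almost surely. For sufficiently wide two-layer ReLU networks the set is globally optimal. We also show that no exponent depending only on the dimension can work.

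## 1. Introduction

The loss of a deep network is nonconvex, usually nonsmooth, and has highly degenerate critical points. Yet noisy training rarely appears to stop at a saddle. Sankar, Srinivasan and Balasubramanian (2018) argued that injected noise, minibatch sampling, noisy data and dropout all help for a common reason. For linear networks they traced it to the rank of the product of the weight matrices, and they left nonlinear networks open. The underlying question is whether *every* reasonable kind of noise escapes *every* kind of saddle, and how quickly.

Most of what is known concerns strict saddles, where the Hessian has a negative eigenvalue. These are avoided almost surely (Pemantle, 1990) and escaped in polynomial time (Ge et al., 2015; Jin et al., 2017). Anandkumar and Ge (2016) treat third-order saddles with a higher-order method. Non-strict saddles already occur in deep linear networks (Kawaguchi, 2016; Achour et al., 2021).

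For nonsmooth definable losses, limit points of stochastic gradient descent (SGD) are critical (Davis et al., 2020). They are known to be local minimizers after a generic linear tilt, under regularity hypotheses that ReLU networks can violate (Davis et al., 2021; Bianchi et al., 2024). Without these hypotheses SGD can converge to a non-minimizer (Li, 2026; Li and Hu, 2026), although the latter paper shows that Gaussian noise avoids a class of such points.

Two approaches allow arbitrary degeneracy, and they are the closest to this work. Large deviations handle general noise on smooth losses (Azizian et al., 2024, 2025), but cannot distinguish a polynomial time from $e^{o(1/\eta)}$. Langevin dynamics admits bounds with polynomial prefactors (Holley et al., 1989; see also Zhang et al., 2017), but these rest on reversibility with respect to a Gibbs measure. SGD is not reversible in general, and its noise can induce a drift that opposes escape. To our knowledge, no polynomial bound has been published for general noise and arbitrary saddles, even for polynomial losses. We prove one.

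Sec 2 fixes notation and lists the contributions. Sec 3 treats fixed step sizes and Sec 4 decreasing ones. Sec 5 applies the results to the sources of noise in a network, Sec 6 discusses global optimality and the exponent, and Sec 7 concludes. Proofs are in the Appendix.

## 2. Preliminaries and Contributions

**Preliminaries:** *Definable* means globally subanalytic. We use the standard properties of definable sets freely (van den Dries and Miller, 1996). In particular, they have smooth cell decompositions, and the sets of a definable family have boundedly many connected components, each path-connected.

A function $f:\mathbb R^n\to\mathbb R$ is *tame* if it is locally Lipschitz and definable on every closed ball. Its Clarke subdifferential is $\partial f$. It is *coercive* if its sublevel sets are bounded.

A *floor* is a connected component $Z$ of a sublevel set $\{f\le c\}$ on which $f\equiv c$. Every point of a floor is a local minimizer. A plateau of local minimizers with a way down at its edge is not a floor. A coercive tame function has finitely many floors below any level.

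We study the recursion
$$x_{k+1}=x_k-\eta_kG_k,\tag{1}$$
with deterministic steps $\eta_k$ and iterates adapted to a filtration $(\mathcal F_k)$. The following is assumed throughout.

**Property 1 (Noise).** The mean $v_k=\mathbb E[G_k\mid\mathcal F_k]$ lies in $\partial f(x_k)$. For every $R$ there are $\sigma,p_0>0$ such that, when $|x_k|\le R$:

1. $\mathbb E[\exp(|G_k|^2/\sigma^2)\mid\mathcal F_k]\le2$;
2. the conditional law of $G_k$ gives mass at least $p_0$ to every closed unit ball whose centre has norm at most $2$.

The constants in $\lesssim$ and $O(\cdot)$ depend only on $f$, $R$, the noise constants and other fixed data. They never depend on points, radii or step sizes.

**Our Key Contributions:** We show that:

- (i) recursion (1) reaches a floor in time polynomial in $1/\eta$, with no smoothness, genericity or strict saddle assumption;
- (ii) slowly decaying power-law steps give almost sure convergence to a floor;
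- (iii) both results cover deep nonlinear networks, and give global optimality for wide two-layer ReLU networks;
- (iv) the exponent is unbounded already in dimension two.

Our exponent is not explicit, and we claim no bound polynomial in the number of parameters.

## 3. Noise with a Fixed Step Size

**Theorem 1.** *Let $f$ be tame and coercive, and let $R>0$. There are $K\ge2$ and $\bar\eta>0$, depending only on $f$, $R$ and the constants in Property 1, such that the following holds. Suppose that $|x_0|\le R$, $\eta\le\bar\eta$, $\eta_k\in[\eta/2,\eta]$, and $\eta^{-K}\le T\le e^{1/(K\eta)}$. With probability at least $1-1/T$ there is a floor $Z$ such that, for all $\eta^{-K}\le k\le T$, the iterate $x_k$ lies in the connected component of*
$$\{f\le f(Z)+K\eta\log T\}$$
*that contains $Z$.*

This component shrinks to $Z$ as $\eta\log T\to0$.

**Proof Sketch:** Near a degenerate saddle, the way down may be a thin channel that narrows through about $\log(1/\eta)$ length scales. The iterates fluctuate by $\eta\log(1/\eta)$ in loss, so a crude estimate of the opposing drift loses a polynomial factor at each scale. We construct approximate squared distances whose gradients are almost orthogonal to $\partial f$, with errors that are *summable over scales* (Lemmas 1 and 2). They show that the loss almost never rises (Lemma 3). They also let us cross a whole range of scales for a single polynomial factor (Lemma 4).

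In the lemmas, $f$ is globally Lipschitz, definable and coercive, and $\sigma,p_0$ are global. The proof of Theorem 1 reduces to this case.

A *gauge* on $\mathbb R^m$ is a finite partition into definable $C^1$ manifolds, called cells, together with a finite list of definable functions that are $C^1$ on each cell. For a vector $\dot p$ tangent to the cell of $p$, let $\dot h$ be the derivative of $h$ along $\dot p$. Put $[h]=\max(|h|,1/|h|)$. For $0<\epsilon\le1$, let $\|\dot p\|_\epsilon$ be the least $A$ such that
$$|\dot h|\le A\,|h|\min(1,\epsilon[h])\quad\text{for all listed }h.$$
For other vectors set $\|\dot p\|_\epsilon=\infty$. This seminorm decreases as $\epsilon$ grows, and $\|\cdot\|_\epsilon\le\|\cdot\|_1/\epsilon$.

We call $\dot p$ an *$\epsilon$-motion* if $\|\dot p\|_\epsilon\lesssim1$. Then every listed function has bounded logarithmic rate, and every listed function of size $O(1)$ has rate $O(\epsilon)$. Gauges have common refinements and can be composed with definable maps.

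**Lemma 1.** *For every gauge on $\mathbb R^{m+1}$ there are a gauge on $\mathbb R^m$, an exponent $\gamma\in(0,1]$ and definable functions $b_1,\dots,b_N$ on $\mathbb R^m$ such that, at every point $(p,u)$ and for every $\epsilon$:*

*(a) every $\dot p$ has an extension with $\|(\dot p,\dot u)\|_{\epsilon^\gamma}\lesssim\|\dot p\|_\epsilon$;*

*(b) if $u>0$ and $[b_i(p)/u]\ge2/\epsilon$ for all $i$, then $(0,u)$ is an $\epsilon^\gamma$-motion;*

*(c) $\|(0,1)\|_1\lesssim1/\min_i|u-b_i(p)|$.*

We call the new gauge the *projection* of the old one. In (b) we call the nonzero $|b_i(p)|$ *critical radii*, and say that $u$ is *$\epsilon$-far* from them.

The next lemma is the geometric core. It turns a motion of a ball and of a window of loss values into a gradient field.

**Lemma 2.** *There are a gauge on $\mathbb R^{n+3}$ and $\gamma\in(0,1]$ with the following property. Let $Q=(a,\rho,c,t)$ with $\rho,t>0$, and let $\dot Q$ be an $\epsilon$-motion. Then there is a function $\psi$ on the ball $B(a,\rho)$ with*
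$$\operatorname{Lip}(\nabla\psi)\lesssim1,\qquad\Big|\nabla\psi(x)-\dot a-\frac{\dot\rho}{\rho}(x-a)\Big|\lesssim\epsilon^\gamma\rho,$$
*such that, whenever $|f(x)-c|<t$ and $v\in\partial f(x)$,*
$$\Big|\nabla\psi(x)\cdot v-\dot c-\frac{\dot t}{t}(f(x)-c)\Big|\lesssim\epsilon^\gamma t.\tag{2}$$

We call $\psi$ a *potential* of the motion, and $\{|f-c|<t\}$ its *window*. Combining Lemma 2 with Lemma 1(b) and Lemma 1(a), respectively, gives two special cases.

**Corollary 1.** *(a) Each $(a,c,t)$ has boundedly many critical radii. If $\rho$ is $\epsilon$-far from them, there is $\psi$ on $B(a,\rho)$ with*
$$\operatorname{Lip}(\nabla\psi)\lesssim1,\qquad|\nabla\psi-(x-a)|\lesssim\epsilon^\gamma\rho,\qquad|\nabla\psi\cdot v|\lesssim\epsilon^\gamma t\ \text{ on the window}.$$

*(b) There is a gauge $\mathcal G_*$ on pairs $(a,c)$ such that, if $\|(\dot a,\dot c)\|_1\le A$, then for all $\rho,t$ there is $\psi$ on $B(a,\rho)$ with*
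$$\operatorname{Lip}(\nabla\psi)\lesssim A,\qquad|\nabla\psi-\dot a|\lesssim A\rho,\qquad|\nabla\psi\cdot v-\dot c|\lesssim At\ \text{ on the window}.$$

In the two probabilistic lemmas, $\eta$ is small and $\eta_k\in[\eta/2,\eta]$.

**Lemma 3.** *For every $R$ there is $C$ such that, if $|x_0|\le R$ and $0<t\le1$,*
$$\mathbb P\big(f(x_l)\ge f(x_k)+t\text{ for some }k<l\le T\big)\le C(T/\eta)^Ce^{-t/(C\eta)}.$$

**Lemma 4.** *Put $t_0=\eta\log(1/\eta)$. For all $c$ and $A\ge A_0\ge1$ there is $K$ such that the following holds for small $\eta$. Suppose that $x$ and $w$ are joined by a path in $\{|f-c|\le At_0\}$, and $|x_0-x|\le\eta$. Then, with probability at least $\eta^K$, some $k\le\eta^{-K}$ satisfies $|x_k-w|\le\eta$ or $f(x_k)\le c-A_0t_0$.*

## 4. Noise with Decreasing Step Sizes

Because the escape time is polynomial, power-law schedules leave enough time for it.

**Theorem 2.** *Let $f,R,K$ be as in Theorem 1, and let $\eta_k=\eta_0(k+1)^{-\alpha}$ with $0<\alpha<1/K$. Almost surely on the event $\{\limsup_k|x_k|<R\}$, there is a floor $Z$ such that*
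$$\operatorname{dist}(x_k,Z)\to0\qquad\text{and}\qquad|f(x_k)-f(Z)|=O(\eta_k\log k).$$
*In particular, every limit point is a local minimizer. If the open ball $B(0,R)$ contains $\{f\le f(x_0)+1\}$, the probability of this event tends to $1$ as $\eta_0\to0$.*

## 5. Noise in Neural Networks

Consider a network of any depth and width on a finite training set. Build it from affine maps, analytic operations, ReLU, leaky ReLU and max-pooling. The analytic operations may include tanh, GELU, softmax attention and normalization with a positive stabilizer. With the squared or cross-entropy loss and positive weight decay, the training loss is tame and coercive.

Dropout, and input or output noise with finitely many values, replace this loss by a finite average of such losses. Let $f$ be that average.

**Algorithm 1 (Perturbed SGD).** Fix $\varsigma>0$. At step $k$:

1. Sample a minibatch, a dropout mask and the input/output noise.
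2. Compute the gradient $\hat G_k$ of the sampled loss by backpropagation.
3. Set $x_{k+1}=x_k-\eta_k(\hat G_k+\xi_k)$, with an independent $\xi_k\sim\mathcal N(0,\varsigma^2I)$.

**Corollary 2.** *For every $\varsigma>0$ and almost every $x_0$, Algorithm 1 satisfies Property 1. Hence Theorems 1 and 2 apply to it.*

The injected noise may be arbitrarily weak compared with the noise from sampling.

## 6. Extensions

**Global Optimality:** If every floor is globally optimal, Theorem 1 is a global convergence theorem. The next result combines it with a landscape argument of Haeffele and Vidal (2017).

**Corollary 3.** *Consider a two-layer ReLU network with weight decay, squared or cross-entropy loss, $m$ arbitrary samples, $d_y$ outputs and at least $md_y+2$ hidden units. For every $R$ there is $K$ such that, for small constant step size $\eta$ and almost every $|x_0|\le R$, Algorithm 1 satisfies*
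$$f(x_T)-\min f=O(\eta\log(1/\eta))\quad\text{at }T=\lceil\eta^{-K}\rceil$$
*with probability at least $1-1/T$.*

**The Size of the Exponent:** Anisotropic noise can push the iterates away from a narrow exit. So the dependence of $K$ on more than the dimension cannot be removed.

**Proposition 1.** *For every integer $m\ge1$ there are a coercive piecewise linear $f$ on $\mathbb R^2$, a point $x_0$ and a fixed nondegenerate Gaussian noise with the following property. The only floor of $f$ has value $-1$, but with constant step $\eta$,*
$$\mathbb P\big(f(x_k)<0\text{ for some }k\le\eta^{-m}\big)=O(\eta).$$

## 7. Conclusions

Noise that can move the iterate in every direction escapes all saddles of a tame loss in time polynomial in the inverse step size. Neither smoothness nor reversibility is needed, so one argument covers minibatches, dropout and noisy data in the presence of any fixed Gaussian perturbation. It remains open to bound the exponent for particular architectures, and to treat degenerate minibatch noise with no perturbation.

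## References

- Achour, Malgouyres, Gerchinovitz (2021). The loss landscape of deep linear neural networks: a second-order analysis. arXiv:2107.13289.
- Anandkumar, Ge (2016). Efficient approaches for escaping higher order saddle points in non-convex optimization. COLT.
- Azizian, Iutzeler, Malick, Mertikopoulos (2024). What is the long-run distribution of stochastic gradient descent? ICML.
- Azizian, Iutzeler, Malick, Mertikopoulos (2025). The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398.
- Bianchi, Hachem, Schechtman (2024). Stochastic subgradient descent escapes active strict saddles on weakly convex functions. Math. Oper. Res.
- Bolte, Pauwels (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program.
- Cheeger, Naber (2013). Lower bounds on Ricci curvature and quantitative behavior of singular sets. Invent. Math.
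- Chzhen, Schechtman (2026). On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
- Clarke (1983). *Optimization and Nonsmooth Analysis.* Wiley.
- Cluckers, Miller (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J.; arXiv:0911.4373.
- Davis, Drusvyatskiy, Jiang (2021). Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.
- Davis, Drusvyatskiy, Kakade, Lee (2020). Stochastic subgradient method converges on tame functions. Found. Comput. Math.
- van den Dries, Miller (1996). Geometric categories and o-minimal structures. Duke Math. J.
- Ge, Huang, Jin, Yuan (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT.
- Haeffele, Vidal (2017). Global optimality in neural network training. CVPR.
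- Holley, Kusuoka, Stroock (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal.
- Jin, Ge, Netrapalli, Kakade, Jordan (2017). How to escape saddle points efficiently. ICML.
- Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab.
- Kawaguchi (2016). Deep learning without poor local minima. NeurIPS.
- Lai, Song (2025). On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.
- J. Li (2026). Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.
- S. Li, Hu (2026). Stochastic subgradient descent at sharply repulsive points. arXiv:2610.07777.
- Lion, Rolin (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. Ann. Inst. Fourier.
- Mostowski (1985). Lipschitz equisingularity. Dissertationes Math.
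- Parusiński (1994). Lipschitz stratification of subanalytic sets. Ann. Sci. École Norm. Sup.
- Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab.
- Sankar, Srinivasan, Balasubramanian (2018). On the analysis of trajectories of gradient descent in the optimization of deep neural networks. arXiv:1807.08140.
- Zhang, Liang, Charikar (2017). A hitting time analysis of stochastic gradient Langevin dynamics. COLT.

## A. Appendix

Several ideas below have earlier sources.

- Extending Lipschitz vector fields across strata goes back to Mostowski (1985) and Parusiński (1994). Lemma 2 differs in producing *gradient* fields with small errors.
- Lai and Song (2025) and Chzhen and Schechtman (2026) apply such stratifications to subgradient methods.
- Test functions that do not feel the fast drift appear in Katzenberger (1991).
- The use of boundedly many critical scales parallels quantitative stratification (Cheeger and Naber, 2013).
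- The gluing is Whitney's, and the exponential barrier is Hopf's.

### Proof of Lemma 1

We use the preparation theorem of Parusiński (1994) and Lion and Rolin (1997), as stated by Cluckers and Miller (2011, Thm 2.4). Given finitely many definable sets and functions on $\mathbb R^{m+1}$, there is a finite definable partition, compatible with the sets, into graphs and open bands over definable bases in $\mathbb R^m$. On each band there is a definable centre $\theta(p)\ne u$, and each function has the form
$$h=M_0\,U(M_1,\dots,M_k),\qquad M_i=a_i(p)\,|u-\theta(p)|^{r_i}.$$
Here the $a_i$ are definable, the $r_i$ are rational, and $(M_1,\dots,M_k)$ is bounded. The function $U$ is analytic and nonvanishing on the closure of the image of this tuple.

Apply this to the given gauge. When $a_ir_i\ne0$, write $|M_i|=(|u-\theta|/\beta_i)^{r_i}$ and call $\beta_i(p)>0$ a scale. Choose cells in $\mathbb R^m$, compatible with the bases, on which all these data are $C^1$ and each $a_i$ has constant sign.

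List the $a_i$, the scales, the ratios of scales, and the restrictions of the functions $h$ to the graphs. Let the $b_i$ be the functions defining the graphs and band boundaries, the centres and the scales. Partially defined functions are extended by zero. Take $\gamma\le1$ with $\gamma\le|r_i|/2$ for all $r_i\ne0$.

On a band it suffices to show
$$|\dot M_i|\lesssim|M_i|\min(1,\epsilon^\gamma[M_i]).$$
Indeed, this gives $\dot U/U=O(\epsilon^\gamma)$, and $[h]\asymp[M_0]$.

(a) By homogeneity assume $\|\dot p\|_\epsilon\le1$. On a graph, lift $\dot p$ tangentially. On a band, let $\beta$ be the scale minimizing $[(u-\theta)/\beta]$, and set
$$\dot u=\dot\theta+(u-\theta)\dot\beta/\beta.$$
If there is no scale, set $\dot u=\dot\theta$. Monomials with $r_i=0$ are listed. For the others, $[\beta/\beta_i]\le[M_i]^{2/|r_i|}$, so
$$|\dot M_i/M_i|\lesssim\min(1,\epsilon[\beta/\beta_i])\le\min(1,\epsilon^\gamma[M_i]).$$

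(b) The point lies in a band. If $|\theta|\ge2u/\epsilon$, all logarithmic rates are $O(\epsilon)$. Otherwise $|\theta|\le\epsilon u/2$. Then all logarithmic rates are $O(1)$, and each monomial with $r_i\ne0$ has $[M_i]\gtrsim\epsilon^{-|r_i|}$.

(c) On a band, $|\partial_uM_i|\lesssim|M_i|/|u-\theta|$. ∎

### Sheets and an induction principle

For $E\subset\mathbb R^n\times\mathbb R$, write $E_c$ for the fibre over $c$. Closures and dimensions are taken fibrewise, and $d(x,\emptyset)=\infty$. Everything in this subsection also applies without the parameter $c$.

A *sheet* of dimension $j$ is, after a permutation of coordinates, a definable set
$$S=\{(z,\phi(z,c),c):(z,c)\in U\}.$$
Here $U$ is open in $\mathbb R^j\times I$, the set $I$ is an open interval or a point, $\phi$ is $C^2$, and $D_z\phi$ is bounded. We allow $j=n$.

Every definable set is a finite union of sheets. To see this, decompose it into smooth cells. Split these according to the coordinate projection with largest Jacobian on the tangent space of the fibre. Decompose again with those coordinates placed right after $c$, and repeat on the lower-dimensional remainder.

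**Lemma 5.** *Given a sheet $S$ of dimension $j$ and a gauge, there is a definable $S'$ with closed fibres of dimension less than $j$ such that the following holds. Let $a\in\bar S_c\setminus S'_c$ and $d=d(a,S'_c)$.*

*(i) Within a fixed small multiple of $d$ from $a$, the set $\bar S_c$ is the graph of $\phi$, and $|D_z^2\phi|\lesssim1/d$.*

*(ii) Every $w\in T_aS_c$ satisfies $\|(w,0)\|_1\lesssim|w|/d$.*

*Proof.* Compose the gauge with the parametrization of $S$, and also list the entries of $D_z\phi$. Apply Lemma 1(c) with each coordinate of $z$ in turn as $u$. Let $Y_c$ be the closure of the union of $\partial U_c$ and the graphs of all the resulting $b_i$. It has dimension less than $j$, and unit $z$-directions have seminorm $O(1/d(z,Y_c))$.

Let $S'_c$ be the part of $\bar S_c$ lying over $Y_c$. It is contained in the union of the graph over $Y_c$ and the frontier of $S_c$, so its dimension is less than $j$. Lifting a shortest segment from $z$ to $Y_c$ shows that $d\lesssim d(z,Y_c)$. Both claims follow. ∎

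In the region of (i), the nearest-point map $\pi$ onto $S_c$ is $C^1$. If $P$ denotes the tangent projection, then
$$D\pi(x)=P(\pi x)+O(|x-\pi x|/d).$$

**Induction principle.** Let $\mathcal P(E)$ be a statement about definable sets with closed fibres. Suppose that:

- $\mathcal P(E)$ holds for some $E$ of dimension less than $n$;
- for every $E$ and every sheet $S$ of dimension $j<n$, $\mathcal P(E\cup\bar S)$ implies $\mathcal P(E\cup S')$ for some $S'$ of dimension less than $j$.

Then $\mathcal P(\emptyset)$ holds. Indeed, we remove the sheets of top dimension one at a time, and then descend in dimension. We use this principle three times.

### Proof of Lemma 2

It suffices to prove (2) almost everywhere with $v=\nabla f$. This is because $\partial f$ is the convex hull of limits of gradients taken outside any given null set (Clarke, 1983, Thm 2.5.1).

Let $\mathcal P(E)$ say that, for some gauge and some $\gamma,\kappa_0\in(0,1]$, the lemma holds whenever $\rho\le\kappa_0\epsilon\,d(a,E_c)$. Write
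$$\lambda_0=\dot\rho/\rho,\qquad V(x)=\dot a+\lambda_0(x-a)=\nabla q(x),$$
where $q$ is quadratic. We always list $\rho$ and $t$, so that $\lambda_0=O(1)$.

**Base case.** Lemma 5 with $j=n$ gives $E$ such that $|\nabla f|\lesssim|f-c|/d(x,E_c)$ almost everywhere. On tuples $(Q,x)$, list $(f(x)-c)/t$ and the coordinates of $(x-a)/\rho$. Project this gauge to $Q$.

For $x$ in the ball and in the window, Lemma 1(a) gives an extension with
$$\dot x=V(x)+O(\epsilon^\gamma\rho),\qquad\nabla f\cdot\dot x=\dot c+(\dot t/t)(f-c)+O(\epsilon^\gamma t).$$
For $\kappa_0=1/2$ we have $\rho|\nabla f|\lesssim t$. So $\psi=q$ works.

**Inductive step.** Assume $\mathcal P(E\cup\bar S)$, with gauge $\mathcal G_0$ and constants $\gamma_0$ and $\kappa_0\le1/10$.

*Step 1: cutoffs.* Let $r\le\kappa_0d(x,E_c\cup\bar S_c)$, and fix a small constant $\epsilon_*$. By Lemma 1(b) and the pigeonhole principle, there is $r'\le\epsilon_*r$ with $r'\asymp r$ such that $(0,r',0,0)$ is an $\epsilon_*$-motion at $(x,r',c,t)$. Its potential, normalized to vanish at $x$, is within $r'^2/100$ of $\frac12|\cdot-x|^2$.

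Divide this potential by $r'^2$ and compose it with a fixed cutoff. We obtain $\chi:\mathbb R^n\to[0,1]$, supported in $B(x,r)$ and equal to $1$ on a concentric ball of comparable radius, with
$$|\nabla\chi|\lesssim r^{-1},\qquad\operatorname{Lip}(\nabla\chi)\lesssim r^{-2},\qquad|\nabla\chi\cdot\nabla f|\lesssim t/r^2\ \text{ on the window}.\tag{3}$$

*Step 2: gauges.* On tuples $(a',c,t,x,r)$, take a gauge that contains $\mathcal G_0$ in the variables $(x,r,c,t)$ and lists $t$, $r$ and the coordinates of $x-a'$. Project it to $(a',c)$, and let $S'$ be the set given by Lemma 5. From now on, $\rho$ is at most a small constant times $\epsilon\,d(a,E_c\cup S'_c)$.

On tuples $(Q,s,x,a',r)$, take a gauge that contains $\mathcal G_0$ in the same way and whose cells are compatible with the condition $(a',c)\in S$. Let it list $r/s$, $r/\rho$, and the entries of
$$(x-a)/\rho,\qquad(a'-a)/\rho,\qquad(x-a')/s,\qquad D_z\phi\text{ at }(a',c).$$
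Let $\mathcal G_1$ be its projection to $(Q,s)$. Let $b_1,\dots,b_N$ be the critical radii of $\mathcal G_1$, together with $\rho$. Add $s$ and all $s/b_i$ to $\mathcal G_1$, and project to $Q$. This is the gauge for $\mathcal P(E\cup S')$. Let $\dot Q$ be an $\epsilon$-motion for it.

*Step 3: a dilation rate for each radius.* We claim that there are $\delta=\epsilon^\gamma$ and a smooth function $\lambda(s)$ on $(0,\infty)$ such that:

- **(W1)** $|\lambda|+|s\lambda'|+|s^2\lambda''|\lesssim1$, and $s|\lambda(s)-\lambda_0|\lesssim\delta\rho$ for $s\le10\rho$.
- **(W2)** Each $s$ has a $\delta$-motion $(\dot Q,\dot s)$ for $\mathcal G_1$ with $\dot s/s=\lambda(s)+O(\delta)$.
- **(W3)** If $\lambda'(s)\ne0$, then $(0,s)$ is a $\delta$-motion for $\mathcal G_1$.

For some power $\epsilon_1$ of $\epsilon$, Lemma 1(a) gives $\epsilon_1$-motions $(\dot Q,\dot s)$ with $\dot s/s=O(1)$ and
$$|\dot s/s-\dot b_i/b_i|\lesssim\epsilon_1[s/b_i].$$
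Put $\Lambda=10\epsilon_1^{-1/(4N)}$. On each component $J$ of $\bigcup_i[b_i/(2\Lambda),2\Lambda b_i]$, the rate $\dot s/s$ is within $O(\epsilon_1^{1/2})$ of a constant $\lambda_J$. We take $\lambda_J=\lambda_0$ if $\rho\in J$.

Let $\lambda=\lambda_J$ on $[2\min J,\frac12\max J]$, and cut it off smoothly to zero at the ends of $J$. Outside these inner intervals, $[s/b_i]\ge\Lambda$ for all $i$. There Lemma 1(b) gives (W3), and adding a bounded multiple of $(0,s)$ gives (W2). Finally, $\lambda=\lambda_0$ on $[\rho/\Lambda,\Lambda\rho]$, which gives the second part of (W1).

Decrease $\gamma$ so that these motions extend to $\delta$-motions of $(Q,s,x,a',r)$ for all values of $(x,a',r)$. Now fix
$$\kappa=\kappa_0\delta^{1/2},\qquad\delta'=\delta^{\gamma_0/2}.$$
We will apply the induction hypothesis with $\delta^{1/2}$ in place of $\epsilon$, so its errors are $O(\delta')$.

*Step 4: a reference function.* Suppose first that $d(a,\bar S_c)<2\rho$. Let $a'=(z,\phi(z,c))$ be within $10\rho$ of $a$. Any of the above extensions of $\dot Q$ has $(\dot a',\dot c)$ tangent to $S$, and $\dot a'=V(a')+O(\delta\rho)$.

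Write $V(a')=(V_z,V_y)$. Modulo $T_{a'}S_c$, the vector $\dot a'-V(a')$ equals $(0,\omega(z))$, where
$$\omega=\dot c\,\partial_c\phi+D_z\phi\,V_z-V_y.$$
If $I$ is a point, then $\dot c=0$ and the first term is absent. The function $\omega$ does not depend on the extension, and $\omega=O(\delta\rho)$. When we differentiate it, the two terms containing $\lambda_0$ cancel:
$$\partial_i\omega=(\partial_i\phi)^{\displaystyle\cdot}+D_z\partial_i\phi\,(V_z-\dot z)=O(\delta).$$
Here we used that $\partial_i\phi$ is listed and bounded, and Lemma 5(i). Hence the normal part $\nu(a')$ of $\dot a'-V(a')$ is a $C^1$ field with $|\nu|\lesssim\delta\rho$ and $|D\nu|\lesssim\delta$.

With $s=|x-\pi x|$, define
$$\psi_0(x)=q(x)+\nu(\pi x)\cdot(x-\pi x)+\int_0^s(\lambda(u)-\lambda_0)u\,du.$$
This function is $C^1$, and $\nabla\psi_0=M+O(\delta s)$, where
$$M(x)=V(\pi x)+\nu(\pi x)+\lambda(s)(x-\pi x).$$
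By (W1), $|\nabla\psi_0-V|\lesssim\delta\rho$.

*Step 5: local potentials.* Fix $x\in B(a,\rho)\setminus S_c$. Put $a'=\pi x$, $s=|x-a'|$, $e_0=(x-a')/s$ and $r=\kappa s$. Extend the motion of (W2) to this tuple. Then
$$\dot x=\dot a'+\lambda(s)(x-a')+O(\delta s),\qquad\dot r/r=\lambda(s)+O(\delta/\kappa).$$
So $M(x)=\dot x+w_0+O(\delta s)$, where $w_0=P(V(a')-\dot a')$ is tangent and $|w_0|\lesssim\rho$. Differentiating $M$ gives, for $x'\in B(x,r)$,
$$\nabla\psi_0(x')=\dot x+\frac{\dot r}{r}(x'-x)+w_0+\big((\lambda_0-\lambda(s))P+s\lambda'(s)e_0e_0^{\mathsf T}\big)(x'-x)+O(\delta'r).\tag{4}$$

The induction hypothesis supplies a potential that matches the first two terms and satisfies (2) with error $O(\delta't)$. Call $\zeta$ on $B(x,r)$ *neutral* if $\operatorname{Lip}(\nabla\zeta)\lesssim1$ and $|\nabla\zeta\cdot\nabla f|\lesssim\delta't$ on the window. We match the remaining terms by neutral functions.

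- Let $w$ be tangent at $a'$ with $|w|\lesssim\rho$. By Lemmas 5(ii) and 1(a), $(w,0)$ extends to a motion of $(a',c,t,x,r)$ with $\|\cdot\|_1\lesssim\epsilon$. For this motion $\dot x=w+O(\epsilon s)$, and $\dot r/r$ and $\dot t/t$ are $O(\epsilon)$. Its potential $\zeta_w$ is neutral, with gradient $w+O(\delta'r)$.
- If $\lambda'(s)\ne0$, extend the motion of (W3) and multiply it by $\kappa$. The result has $\dot x=w+re_0+O(\delta r)$, with $w$ tangent and $|w|\lesssim\rho$. It also has $\dot r/r=O(\kappa)$ and $\dot c=\dot t=0$. Its potential minus $\zeta_w$ is neutral, with gradient $re_0+O(\delta'r)$.
- Suppose $\zeta$ is neutral, $\zeta(x)=0$, and $\nabla\zeta=re+O(\delta'r)$ for a unit vector $e$. Then $\zeta^2/(2r^2)$ is neutral, with gradient $ee^{\mathsf T}(x'-x)+O(\delta'r)$.

Use the last item for an orthonormal basis of the tangent space, and for $e_0$ if $\lambda'(s)\ne0$. Summing, we obtain $\psi_x$ on $B(x,r)$ that satisfies (2) with error $O(\delta't)$, and
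$$\operatorname{Lip}(\nabla\psi_x)\lesssim1,\qquad\psi_x(x)=\psi_0(x),\qquad|\nabla\psi_x-\nabla\psi_0|\lesssim\delta'r.\tag{5}$$

If instead $d(a,\bar S_c)\ge2\rho$, take $\psi_0=q$ and $r=\kappa\rho$. An extension has $\dot x=V(x)+O(\delta\rho)$ and $\dot r/r=\lambda_0+O(\delta/\kappa)$. The hypothesis then gives such a $\psi_x$ directly.

*Step 6: gluing.* The radius $r$ is a $\frac1{10}$-Lipschitz function of $x$. So we can choose balls $B(x_i,r_i)$ of bounded overlap whose cutoffs from Step 1 sum to at least $1$ on $B(a,\rho)\setminus S_c$. Normalizing gives a partition of unity $\chi_i$ that satisfies (3). Put $\psi=\sum_i\chi_i\psi_{x_i}$. On $B(x_l,r_l)$,
$$\nabla\psi=\sum_i\chi_i\nabla\psi_{x_i}+\sum_i(\psi_{x_i}-\psi_{x_l})\nabla\chi_i.$$

By (5), $|\psi_{x_i}-\psi_{x_l}|\lesssim\delta'r_l^2$ on overlaps. Hence (2) holds with error $O(\delta't)$, and $\nabla\psi$ is locally $O(1)$-Lipschitz. Moreover,
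$$|\psi-\psi_0|\lesssim\delta'r^2,\qquad|\nabla\psi-\nabla\psi_0|\lesssim\delta'r.$$
So setting $\psi=\psi_0$ on $S_c$ gives a $C^1$ function. Almost every line meets $S_c$ in a finite set, so $\nabla\psi$ is $O(1)$-Lipschitz on the whole ball. This proves $\mathcal P(E\cup S')$. ∎

### Proof of Lemma 3

Call an event *rare* if it obeys a bound of the stated form. We may assume that $t/\eta$ exceeds any given constant. A union of $\eta^{-O(1)}$ uniformly rare events is rare, and multiplying $t$ by a constant does not change the notion. We discard rare events as we go.

Let $\delta>0$ be a small constant, chosen last. By Property 1, we may assume that all steps have length at most $\delta t$. By coercivity, the iterates then lie in a fixed ball $B_0$ up to and including the first rise by $t$.

A *stretch* is a block $x_k,\dots,x_l$ in $B_0$ with $l\le T$. Its *duration* is $\tau=\sum_{k\le i<l}\eta_i$. All centres and radii of balls below may be taken bounded.

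**A chain rule.** Fix a function $\psi$ on a ball with $|\nabla\psi|\lesssim r$ and $\operatorname{Lip}(\nabla\psi)\lesssim1$, where $r\ge\delta t$. Outside a rare event, every stretch in that ball satisfies
$$\Big|\psi(x_l)-\psi(x_k)+\sum_{k\le i<l}\eta_i\nabla\psi(x_i)\cdot v_i\Big|\le\delta(r^2+t\tau).\tag{6}$$

Indeed, the expression inside the absolute value is a martingale plus a Taylor remainder. The martingale has moment generating function at most $\exp(C\mu^2r^2\eta\tau)$. Taking $\mu=\pm\delta t/(2Cr^2\eta)$, we see that it exceeds half the right side in absolute value with probability at most $2e^{-\delta^2t/(4C\eta)}$.

Except with probability $e^{-t/\eta}$, we have $\sum|G_i|^2\le\sigma^2(l-k+t/\eta)$. The remainder is then $O(\eta\tau+\eta t)$, which is small enough when $t/\eta$ is large. A union bound over $k,l$ gives (6).

**Slow shells.** Fix $c$, and consider stretches in $\{|f-c|<2t\}$. For every $H$ there is $K_H$ such that, outside a rare event:

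> For all $a$ and $s\ge\delta t$ there is $r\in[8s,K_Hs]$ such that no stretch of duration at most $Hr^2/t$ meets both $B(a,r/4)$ and the complement of $B(a,r/2)$.

To prove this, round $a$ to an $\eta$-net and round $s$ up to a power of $2$. Fix a small constant $\epsilon$, and use the pigeonhole principle to choose $r$ that is $\epsilon$-far from the critical radii. Across the shell, the potential of Corollary 1(a) changes by at least $r^2/20$. By (6) it changes by at most $\delta r^2+O(\epsilon^\gamma+\delta)Hr^2$, which is smaller for suitable $\epsilon$ and $\delta$.

Taking $H=1$, we find that every such stretch satisfies
$$\operatorname{diam}\lesssim\sqrt{t\tau}+\delta t.\tag{7}$$

**The induction.** A *climb* of $[c,c+t]$ is a stretch that starts with $f\le c$, ends with $f\ge c+t$, and has $c<f<c+t$ in between. Let $\mathcal P(E)$, with no parameter, say the following for some $\kappa>0$. Uniformly in $a,c,t$, a climb inside a ball $B(a,\rho)$ with $\rho\le\kappa d(a,E)$ is rare.

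The lemma follows from $\mathcal P(\emptyset)$ by a union bound over a grid of intervals of length $t/3$.

**Base case.** Choose $E$ by Lemma 5 so that $f$ is $C^2$ off $E$, with $|D^2f|\lesssim|\nabla f|/d(\cdot,E)$. For small $\kappa$, the norm $|\nabla f|$ is comparable to a single number $g\lesssim1$ throughout the ball. A climb requires $g\rho\gtrsim t$. Then (6) applies to $\psi=tf/g^2$ with $r=t/g$. It shows that $f$ rises by at most $\delta t$.

**Inductive step.** Assume $\mathcal P(E\cup\bar S)$ with constant $\kappa_0$. Let $c_1(a),\dots,c_N(a)$ be the functions of Lemma 1(c) for the gauge $\mathcal G_*$.

Choose $S'$ by Lemma 5, for a gauge that contains the compositions of $\mathcal G_*$ with the maps $a\mapsto(a,c_m(a))$ and lists the coordinates of the tangential gradients $\nabla_Sc_m$. Balls far from $S$ are covered by the hypothesis. After enlarging the others by a constant factor, we may assume that $a\in S$ and $\rho\le\kappa d$. Here $d=d(a,E\cup S')$, and $\kappa$ is as small as we wish. Put $J=5N+1$.

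*Step 1: the values $c_m(\pi x_i)$ do not rise.* We claim that during a climb, each of these sequences either avoids $[c-t,c+2t]$ or never rises by $t/J$.

We may assume that some $a'\in S\cap B(a,2\rho)$ has $c_m(a')$ in that interval. Fix one, and write $\nabla_Sc_m(a')=gw$ with $|w|=1$. On the ball,
$$\nabla(c_m\circ\pi)=gw+O(\kappa g).$$
Let $C_1$ be a large constant. If $g\le C_1t/d$, then $c_m\circ\pi$ varies by $O(C_1\kappa t)$, and the claim holds for small $\kappa$. This includes the case where $S$ is a point.

Otherwise, apply Corollary 1(b) to the motion $(w,g)$ at $(a',c_m(a'))$, which has seminorm $O(1/d)$. Use radius $3\rho$ and window half-width $4t$. We get $\psi$ with $\nabla\psi=w+O(\kappa)$, and with $\nabla\psi\cdot v\ge g/2$ on $\{|f-c|<2t\}$. In particular, $g\lesssim1$ if a climb exists.

Apply (6) to $(t/g)\psi$ with $r=t/g$, and then use (7). Over a duration $\tau$, the increase of $c_m\circ\pi$ is at most
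$$-\tfrac14g^2\tau+O(\kappa g\sqrt{t\tau})+O(\delta t)\le O(\kappa^2+\delta)\,t.$$
This proves the claim.

*Step 2: a shorter climb away from these values.* Divide $[c,c+t]$ into equal intervals $I_1,\dots,I_J$. For each $j$, consider the climb of $I_j$ that ends when $f$ first reaches the top of $I_j$. Those with indices at least two apart occur in chronological order.

By Step 1, a given $c_m(\pi x_i)$ can come within $t/J$ of $I_j$ during the $j$th climb for at most five values of $j$. So some $j$ is affected by no $m$. Let $c'$ be the midpoint of this $I_j$. The $j$th climb contains a climb $\Gamma$ of $[c',c'+\beta t]$, where $\beta$ is a small constant. Along $\Gamma$, the points $\pi x_i$ lie in
$$Y=\{a'\in S\cap B(a,2\rho):|c_m(a')-c'|\ge t/J\text{ for all }m\}.$$

*Step 3: this climb is brief.* For $a'\in Y$, Lemma 1(c) shows that the motion $(0,t)$ at $(a',c')$ has bounded seminorm. For every $r$, Corollary 1(b) gives a potential on $B(a',r)$ with $|\nabla\psi|\lesssim r$. If $\beta$ is small, it satisfies $\nabla\psi\cdot v\ge t/2$ on $\{|f-c'|<2\beta t\}$.

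Apply (6) for all $a'$ in an $\eta$-net of $Y$ and all dyadic $r\ge\delta t$. We obtain a constant $H$ such that any part of $\Gamma$ inside such a ball $B(a',r)$ lasts at most $Hr^2/t$. After enlarging $H$, this holds for all $r\ge\delta t$.

Let $s$ be the least distance from $\Gamma$ to $S$, and let $a'$ be a net point within $\eta$ of the corresponding foot point. By the slow shell property, all of $\Gamma$ lies in a ball $B(a',r/2)$ with $r\le K_H\max(s,\delta t)$. Since $f$ is Lipschitz and rises by $\beta t$, we have $s\gtrsim t$ once $\delta$ is small. Thus $\Gamma$ lasts $O(s^2/t)$, and it stays at distance at least $s$ from $E\cup\bar S$.

By (7), $\Gamma$ splits into $O(1)$ stretches of diameter at most $\kappa_0s/4$. One of them raises $f$ by a fixed fraction of $t$. It therefore contains a climb of an interval from a fixed grid of mesh comparable to $t$. That climb lies in a ball covered by the induction hypothesis, with centre in a fixed $\eta$-net. This event is rare. ∎

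### Proof of Lemma 4

Take $c=0$. Write $\Omega_A=\{|f|\le At_0\}$ and $D=\{f\le-A_0t_0\}$. Call a set $U$ *$A$-mixing* if the conclusion of the lemma holds for all $x,w$ joined by a path in $\Omega_A\cap U$.

Exponents, and quantities called bounded, may depend on $A$ but are uniform in $\eta$ and in the sets considered. Property 1 survives conditioning at a stopping time, so boundedly many journeys can be concatenated. Two facts follow.

- **Covering.** A set covered by boundedly many closed $A$-mixing balls is $A$-mixing. Indeed, the intersections of these balls with $\Omega_A$ have boundedly many components, and a path yields a chain of distinct intersecting components.
- **Small balls.** Balls of radius $O(t_0)$ are $A$-mixing. By Property 1, with probability at least $p_0$ a step either lands within $\eta$ of $w$ or reduces the distance to $w$ by $\eta/2$. Only $O(\log(1/\eta))$ such steps are needed.

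**Necks.** Put the origin at a point $o$, and write $x=y+z$. Here $z$ is the projection onto a subspace with orthonormal basis $(e_i)$. Let $t=Lt_0$, where $L\ge1$ is a constant, and let $10^4t_0\le r_-\le r_+\le1$.

We call $[r_-,r_+]$ a *neck* if for every $s\in[r_-/10,100r_+]$ there are functions $\psi,\zeta_i$ on $B(0,2s)$ with the following properties. They vanish at $0$ and have $O(1)$-Lipschitz gradients. They satisfy
$$|\nabla\psi-x|+|\nabla\zeta_i-se_i|\lesssim\delta_ss,\qquad|\nabla\psi\cdot v|+|\nabla\zeta_i\cdot v|\lesssim\delta_st\ \text{ on }\{|f|<t\}.\tag{8}$$
Finally, $\sum\delta_s\le\beta/L$ along every geometric sequence of ratio at least $1.02$ in this range, where $\beta$ is a small constant. The implied constants in (8) will not depend on $L$ or $A$.

**Crossing one scale.** Let $\varphi$ be one of
$$\varphi^{\rm in}=|x|^2/s^2,\qquad\varphi^{\rm out}=(|x|/s-1)^2+|z|^2/s^2.$$
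Start with $\sqrt\varphi\le0.05$. Stop with *success* when $\sqrt\varphi\le0.02$ or $|f|\ge t$. Otherwise, stop with failure when $\sqrt\varphi>0.2$ or after $\eta^{-3}$ steps. We claim that
$$\mathbb P(\text{success})\ge e^{-\mu},\qquad\mu=C_0(1+\delta_st/\eta),\tag{9}$$
for a constant $C_0$ independent of $L$ and $A$.

In $\varphi$, replace $|x|^2$ by $2\psi$ and $z_i$ by $\zeta_i/s$. Flatten the result smoothly between the values $0.045$ and $0.05$, and extend it by a constant outside $\{\varphi<0.06\}$. This gives $\theta$ on $\mathbb R^n$ with $\operatorname{Lip}(\nabla\theta)\lesssim s^{-2}$. Before stopping,
$$|\nabla\theta|\asymp1/s,\qquad|\nabla\theta\cdot v|\lesssim\delta_st/s^2.$$

The increment $\Delta\theta$ over one step therefore has conditional mean $O((\eta\delta_st+\eta^2)/s^2)$. By Property 1, $-\Delta\theta\gtrsim\eta/s$ with conditional probability at least $p_0$. Since $e^{-u}\ge1-u+\frac12\min(u,0)^2$, a large $C_0$ gives
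$$\mathbb E[e^{-\mu\Delta\theta}\mid\mathcal F_k]\ge1+\eta^2/s^2.$$

So the stopped process $e^{-\mu\theta(x_k)}(1+\eta^2/s^2)^{-k}$ is a submartingale. It starts above $e^{-0.003\mu}$ and never exceeds $e^{0.001\mu}$. On either kind of failure it is below $e^{-0.03\mu}$; for the time limit we use $\mu=O(\log(1/\eta))$. Optional stopping proves (9).

**Crossing a neck.** We chain (9) in two ways.

- The *inward move* uses $\varphi^{\rm in}$ with $s=100r_+,50r_+,\dots$. It goes from $B(0,5r_+)$ to $\bar B(0,r_-)$ inside $\bar B(0,20r_+)$.
- The *outward move* uses $\varphi^{\rm out}$ with $s=r_-,1.02r_-,\dots$, until $s$ first reaches a prescribed $s_*\in[r_-,r_+]$. It stays in the region $\{|z|\le|y|,\ r_-/2\le|y|\le2s_*\}$, and it ends with $|y|\ge s_*/2$.

Each move has $O(\log(1/\eta))$ stages, and
$$\sum\mu\lesssim\log(1/\eta)+(t/\eta)\sum\delta_s\lesssim\log(1/\eta).$$
So with probability at least $\eta^{K_1}$, within $\eta^{-4}$ steps the move is completed or the window is left. The exponent $K_1$ **does not depend on $L$ or $A$**.

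By Lemma 3 there is $A_1$, also independent of $L$ and $A$, with the following property. Except with probability $\eta^{K_1}/2$, during this time $f$ rises by at most $A_1t_0$ and every step is shorter than $t_0/(1+\operatorname{Lip}f)$.

Put $A_2=A_1+5$. Suppose that $A_0\le A'\le L-A_2$, and that the move starts within $\eta$ of $\Omega_{A'+1}$. The window can then be left only through $D$. So with probability at least $\eta^{K_1}/2$, either $D$ is reached or the move is completed along a polygonal path in $\Omega_{A'+A_2-2}$.

**Retracting a neck.** Glue the fields $-\nabla\psi$ by a dyadic partition of unity in $|x|$. This gives a Lipschitz field equal to $-x+O(\delta_s|x|)$ where $|x|\asymp s$. Flowing along it until $|x|=r_-$ retracts $\bar B(0,20r_+)$ continuously onto $\bar B(0,r_-)$.

Each dyadic scale takes time $O(1)$. So along a flow line the direction of $x$ turns by $O(\sum\delta_s)$. By (8) and Clarke's chain rule, $f$ changes by $O(t\sum\delta_s)\le t_0$ while the line is in the window.

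In the same way, glue the gradients of $\psi-\sum_i\zeta_i^2/s^2$. The resulting field is close to $y-z$, so its flow preserves the cone $\{|z|\le|y|\}$. It retracts the region of the outward move onto its part with $|y|\ge s_*/2$. Again $f$ changes by at most $t_0$.

**The induction.** Let $\mathcal P(E)$ say that, for every $A\ge A_0$, the balls $\bar B(a,\rho)$ with $\rho\le\min(1,d(a,E)/2)$ are $A$-mixing. Since $\Omega_A$ lies in a fixed bounded set, $\mathcal P(\emptyset)$ implies the lemma.

**Base case.** Choose $E$ by Lemma 5 so that $|\nabla f|\lesssim|f|/d(\cdot,E)$, and take $L=A+A_2$. By covering, we may assume that $\rho/\min(1,d(a,E))$ is as small as we wish.

Take $o=w$, $\psi=\frac12|x|^2$ and the zero subspace. Then (8) holds with $\delta_s=s/d(a,E)$. An inward move with $r_-=10^4t_0$, followed by the small ball property, reaches $w$ or $D$.

**Inductive step.** Assume $\mathcal P(E\cup\bar S)$. Choose $S'$ by Lemma 5 for the gauge $\mathcal G_*$ at level $c=0$. Let $a\in S$, $d=d(a,E\cup S')$ and $\rho=\kappa\min(1,d)$, with $\kappa$ a small constant. By covering, it suffices to show that $\bar B(a,\rho/20)$ is $A$-mixing.

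*Step 1: common critical radii.* We claim that each $(a,\rho,t)$ has at most $N$ critical radii, with $N$ independent of $t$, such that the following holds. If $s$ is $\epsilon$-far from them, then (8) holds with $\delta_s=\epsilon^\gamma+s/d$ at *every* $o\in S\cap B(a,\rho)$, for the subspace $T_oS$.

On tuples $(a,\rho,t,s,o)$, take a gauge that contains the gauge of Lemma 2 at $(o,2s,0,t)$. Make its cells compatible with the condition $o\in S$, and let it list $s$ and the coordinates of $(o-a)/\rho$. Project it to $(a,\rho,t,s)$.

By Lemma 1(b) and then Lemma 1(a), the motion with $\dot s=s$ and $a,\rho,t$ fixed extends to $o$. The extension is an $\epsilon^\gamma$-motion with $\dot o\in T_oS$ and $|\dot o|\lesssim\epsilon^\gamma\rho$. Take its potential, and subtract the potential of Corollary 1(b) for $(\dot o,0)$, whose seminorm is $O(\epsilon^\gamma)$. After decreasing $\gamma$, this gives $\psi$. The functions $\zeta_i$ come from Corollary 1(b) applied to $(se_i,0)$.

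Add $t_0$ and $\rho$ to the critical radii, and fix $L=A+(N+2)A_2$. Then choose a constant $\Lambda$, large in terms of $L$. For consecutive critical radii $b<b'$ in $[t_0,\rho]$, the errors $\delta_s$ decay geometrically away from $b$ and $b'$. Hence $[\Lambda b,b'/\Lambda]$ is a neck whenever $b'\ge2\Lambda^2b$.

Unless $\rho=O(t_0)$, which is the small ball case, the range $[t_0,\rho/20]$ thus splits into at most $N+1$ necks and boundedly many intervals of bounded ratio. Each piece $[r_-,r_+]$ has $r_+\ge2r_-$.

*Step 2: passing to larger radii.* Let $\mathcal M(r,A')$ say that all balls $\bar B(o,r)$ with $o\in S$ and $B(o,20r)\subset B(a,\rho)$ are $A'$-mixing. The small ball property gives $\mathcal M(t_0,L)$.

If $r_+/r_-$ is bounded, then $\mathcal M(r_-,A')$ implies $\mathcal M(r_+,A')$. Indeed, the larger ball is covered by boundedly many balls of radius $r_-$ centred on $S$, together with boundedly many balls from $\mathcal P(E\cup\bar S)$.

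For a neck, we show that $\mathcal M(r_-,A'+A_2)$ implies $\mathcal M(r_+,A')$ when $A_0\le A'\le L-A_2$. Let $x,w$ be joined in $\Omega_{A'}$ inside one of the balls of radius $r_+$. Put the origin at $o=\pi w$, so that $w$ has $z=0$. In what follows we stop successfully as soon as $D$ is reached.

First perform the inward move, ending at a point $x'$. Its trajectory and the given path join $x'$ to $w$. Retract this path inward. We find that $x'$ is joined, inside $\Omega_{A'+A_2}\cap\bar B(0,r_-)$, to the retraction $w'$ of $w$. By $\mathcal M(r_-,A'+A_2)$, we can reach the $\eta$-neighbourhood of $w'$. If $|w|\le r_-$, then $w'=w$ and we are done.

Otherwise $w'\in\Omega_{A'+1}$ and $|w'|=r_-$, and the flow line from $w$ to $w'$ satisfies $|z|\le|x|/100$. Perform the outward move with $s_*=|w|$, ending at a point $x''$. Its trajectory and that flow line join $x''$ to $w$ within the cone. Retract this path outward, which fixes both endpoints. Then $x''$ and $w$ are joined inside
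$$\Omega_{A'+A_2}\cap\{|z|\le|y|,\ s_*/2\le|y|\le2s_*\}.$$
This set has diameter $O(s_*)$ and lies at distance $\gtrsim s_*$ from $E\cup\bar S$. By covering and $\mathcal P(E\cup\bar S)$, we can reach the $\eta$-neighbourhood of $w$.

Applying these implications to the pieces in increasing order gives $\mathcal M(\rho/20,A)$. ∎

### Proof of Theorem 1

**Reduction.** Let $F=\max_{|x|\le R}f$, and choose a closed ball $B$ containing $\{f\le F+3\}$ in its interior. Replace $f$ by $f(\operatorname{proj}_Bx)+d(x,B)$. This function is Lipschitz, definable and coercive, and it has the same sublevel sets up to level $F+3$.

If the process leaves the interior of $B$, continue it on the new function with standard Gaussian noise. The lemmas now apply. On the final event below, the process does not leave that interior up to time $T$.

Let $\mathcal C$ be the finite set consisting of the local minimum values of $f$ and the numbers $c_m(0)$ that Lemma 1(c) gives for $\mathcal G_*$.

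**Descent between the values in $\mathcal C$.** Put $t=A_0t_0/2$. Let $c'$ be a level at distance at least $t$ from $\mathcal C$. The motion $(0,t)$ at $(0,c')$ has bounded seminorm. So Corollary 1(b) gives a potential on $B$ with bounded gradient and $\nabla\psi\cdot v\ge t/2$ on $\{|f-c'|<\beta t\}$, for a small constant $\beta$. By (6), the process leaves this window within duration $O(1/t)$.

Apply this to a grid of levels of mesh $\beta t/4$, and use Lemma 3 to exclude rises of size $\beta t/4$. Over $\eta^{-3}$ steps, the discarded events have total probability at most $1/2$ if $A_0$ is a large enough constant. Fix such an $A_0$.

Suppose the starting value is at most $F+1$ and at distance at least $A_0t_0$ from $\mathcal C$. Each window centred at the nearest grid level is then left downward, with a drop of at least $\beta t/2$. So with probability at least $1/2$ we reach $\{f\le c+A_0t_0\}$, where $c$ is the next lower value in $\mathcal C$. This takes $O(1/(\eta t^2))\le\eta^{-3}$ steps.

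**Passing a value in $\mathcal C$.** Let $|f(x)-c|\le A_0t_0$ with $c\in\mathcal C$. Let $Y$ be the component of $\{f\le c+A_0t_0\}$ containing $x$. Then $\min_Yf\in\mathcal C$, so for small $\eta$ there are two cases.

- If $\min_Yf=c$, then $Y$ contains a floor of value $c$. We call $x$ *settled*.
- Otherwise, a path in $Y$ leads from $x$ to the level $c-2A_0t_0$. Stop the path when it first reaches that level. By Lemma 4 with $A=2A_0$, the process reaches $\{f\le c-A_0t_0\}$ in polynomial time with polynomial probability.

**Conclusion.** Since $\mathcal C$ is finite, there is $K_2$ with the following property. From any point of $\{f\le F+1\}$, a settled point is reached within $\eta^{-K_2}$ steps with probability at least $\eta^{K_2}$.

Take $K$ large. By Lemma 3 and Property 1, except with probability $1/(2T)$, up to time $T$ the loss never rises by $\frac13K\eta\log T$, and it varies by less than this amount along each step. Make $\lfloor\eta^{-K_2-1}\rfloor$ successive attempts. The probability that all of them start in $\{f\le F+1\}$ and fail is at most $2e^{-1/\eta}\le1/(2T)$.

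So with probability at least $1-1/T$, a settled point with floor $Z$ is reached by time $\eta^{-K}$. From then until time $T$, the polygonal trajectory stays in $\{f\le f(Z)+K\eta\log T\}$. It therefore stays in the component containing $Z$. ∎

### Proof of Theorem 2

Since $\alpha\le1/2$, the steps on the block $[2^j,2^{j+2}]$ lie in $[\eta/2,\eta]$, where $\eta=\eta_{2^j}$. For large $j$ we have $\eta^{-K}\le2^j$ and $3\cdot2^j\le e^{1/(K\eta)}$. Apply Theorem 1 conditionally on $\mathcal F_{2^j}$, on the event $|x_{2^j}|\le R$, with $T=3\cdot2^j$. The failure probabilities are summable.

By the Borel–Cantelli lemma, for all large $j$ the iterates with index in $[2^{j+1},2^{j+2}]$ lie in the component of $\{f\le f(Z_j)+O(\eta_{2^j}j)\}$ containing a floor $Z_j$. The floors in question are finitely many disjoint compact sets, and these components shrink to them. Consecutive index ranges share a point, so $Z_j$ is eventually constant. This proves the convergence and the rate.

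For the last statement, use the reduction above. Apply Lemma 3 on each block $2^j\le k+1\le2^{j+1}$, with $\eta=\eta_02^{-j\alpha}$ and $t=\sqrt\eta$. As $\eta_0\to0$, both the sum of these $t$ and the sum of the failure probabilities tend to zero. So with probability tending to $1$, all iterates stay in $\{f\le f(x_0)+1\}$. ∎

### Proof of Corollary 2

Backpropagation returns the true gradient outside a null set (Bolte and Pauwels, 2021). For $k\ge1$ the iterate $x_k$ has a density, so $v_k=\nabla f(x_k)$ almost surely. The vector $\hat G_k$ is bounded when $|x_k|\le R$. A bounded vector plus an independent nondegenerate Gaussian satisfies both bounds in Property 1. ∎

### Proof of Corollary 3

Let $X$ be the input matrix and $\lambda>0$ the weight decay coefficient. For a hidden unit $\theta=(a,w)$, put
$$\Phi(\theta)=\big(a\,\mathrm{ReLU}(w^{\mathsf T}X),\ \lambda|\theta|^2\big)\in\mathbb R^{md_y+1}.$$
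This map is positively homogeneous of degree two, and $f=\ell(\sum_j\Phi(\theta_j))$ for a smooth convex function $\ell$.

Take a point of a floor. By the width assumption, there is a relation $\sum_j\beta_j\Phi(\theta_j)=0$ with $\min_j\beta_j=-1$. Along the path $\sqrt{1+u\beta_j}\,\theta_j$, $0\le u\le1$, the loss is constant. Its endpoint therefore lies in the floor, so it is a local minimizer with a zero unit.

Let $\Gamma$ be the gradient of $\ell$ at that endpoint. Perturbing the zero unit gives $\Gamma\cdot\Phi(\theta)\ge0$ for every $\theta$. Rescaling all units gives $\Gamma\cdot\sum_j\Phi(\theta_j)=0$. By convexity, the point is a global minimizer. Now apply Theorem 1. ∎

### Proof of Proposition 1

Let $\omega^2=33(m+1)$. Write $x=(z,y)$, and define
$$f(z,y)=\begin{cases}\max\{|y|-z/\omega,\ z-3,\ 0\},&z\ge0,\\ |y|+|z+1|-1,&z\le0.\end{cases}$$
The only floor is the point $(-1,0)$. Let $x_0=(2,0)$ and $G_k=v_k+\xi_k$, with independent $\xi_k\sim\mathcal N(0,\operatorname{diag}(1,\omega^2))$.

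Put $q=z^2+y^2/2+\eta$ and $u=q^{-m}$. Stop when $f>\sqrt\eta$ or $z<\omega\sqrt\eta$. Before stopping, $|y|\le2z/\omega$.

When $z<1$, this gives
$$\nabla q\cdot v_k\le0,\qquad\mathbb E[(\nabla q\cdot G_k)^2\mid\mathcal F_k]\le32q,\qquad\mathbb E[G_k^{\mathsf T}D^2q\,G_k\mid\mathcal F_k]\ge\omega^2.$$
Steps longer than $\sqrt\eta$ have exponentially small probability. So for small $\eta$, Taylor's formula gives
$$\mathbb E[\Delta u\mid\mathcal F_k]\le\tfrac12m\eta^2q^{-m-1}\big(32(m+1)-\omega^2+O(\sqrt\eta)\big)\le0.$$
When $z\ge1$, the conditional increment is $O(\eta)$. Hence, after at most $\eta^{-m}$ steps, the stopped process has $\mathbb Eu=O(\eta^{1-m})$.

By Lemma 3 and the Gaussian tail, except with probability $O(\eta)$ we have $f\le\sqrt\eta$ and no step longer than $\sqrt\eta$ during this time. On that event, reaching $\{f<0\}$ forces a stop at a point where $q=O(\eta)$, and so $u\gtrsim\eta^{-m}$. By Markov's inequality, this has probability $O(\eta)$. ∎
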